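# The CVaR-LQ Problem with Moment Ambiguity Is NP-Hard but Has an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how accurately the linear-quadratic problem of Chapman and Lessard, with a Conditional Value-at-Risk (CVaR) objective and mean–covariance ambiguity, can be solved in polynomial time. Fix any rational risk level in $(0,1)$, and let the dimension and horizon vary. It is NP-hard to compute the optimal value to inverse-polynomial relative accuracy. The same holds for the upper bound given by value iteration on the augmented state space. Conversely, for each fixed level and accuracy, both quantities can be approximated with polynomially many arithmetic operations. For value iteration, the scheme also returns a controller whose order does not depend on the system.

**Index Terms**—Stochastic optimal control, Computational complexity, Linear systems

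## I. Introduction

A Riccati recursion minimizes the expected quadratic cost of a linear system. Under Gaussian noise, a similar recursion handles exponential utility [1]. CVaR [2], the mean of the worst $\alpha$-fraction of outcomes, is easier to interpret than exponential utility but harder to optimize. Dynamic programming (DP) requires an extra state that records a cost budget [3], and a grid on the augmented space grows exponentially with the dimension.

Chapman and Lessard [4] sought a scalable alternative for independent disturbances with zero mean and a known covariance bound. They proposed a value iteration and bounded it from above by a Riccati-like recursion. They left open how tight that bound is, and hence whether any scalable method can reach the true value.

Several neighboring problems are tractable. If only the joint mean and covariance are specified, the worst-case CVaR of a quadratic function is a semidefinite program [5]. This fact supports the design of linear controllers [6], [7]. Linear policies are optimal for many distributionally robust problems with expected cost [8]. Nested risk measures admit approximations with error bounds [9], and convex multistage problems with a known law can be treated by stochastic mirror descent [10]. The classical hardness results for moment problems use higher moments or support constraints [11], which are absent here. To our knowledge, the complexity of the problem in [4] has remained open.

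Here, we show that this problem is NP-hard at every rational level $\alpha\in(0,1)$, even with one input (Theorem 1). Its value iteration is NP-hard as well (Theorem 2). Both statements hold at inverse-polynomial accuracy. Thus, unless P = NP, no polynomial-time Riccati or semidefinite method is exact, and there is no fully polynomial approximation scheme. We then show that every *fixed* accuracy can be reached with polynomially many operations, both for the value iteration (Theorem 3) and for the original value (Theorem 4).

## II. The CVaR-LQ Problem

### A. Notation

We write $a_+=\max(a,0)$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. Matrix inequalities are in the semidefinite order. We fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. Constants in $O(\cdot)$ may depend on $\alpha$.

Hardness refers to rational data in the Turing model. The approximation schemes count arithmetic operations, with spectral decompositions and elementary functions available at polynomial cost.

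### B. System Model

Let $X_0=x\in\mathbb R^n$, $U_t\in\mathbb R^m$, and
$$X_{t+1}=AX_t+BU_t+W_t,\qquad Z=X_N^TQ_fX_N+\sum_{t<N}c(X_t,U_t).$$
Here $c(x,u)=x^TQx+u^TRu$, $W_t=\Sigma^{1/2}\xi_t$, and $Q,Q_f,R,\Sigma>0$.

Let $\mathcal P$ be the set of laws with zero mean and covariance at most $I$. The set $\Gamma=\mathcal P^N$ describes independent disturbances. The larger set $\mathcal M$ consists of the laws under which each $\xi_t$, given its predecessors, has a conditional law in $\mathcal P$.

The budget evolves as $S_{t+1}=S_t-c(X_t,U_t)$, with $S_0=s$. The class $\Pi$ consists of the Borel, possibly randomized, policies that read $(X_t,S_t)$. The class $\mathcal H$ consists of the policies in which $U_t$ is a Borel function of $\xi_0,\dots,\xi_{t-1}$.

### C. Three Optimal Values

Put $g(s,\pi,\gamma)=s+\frac1\alpha E(Z-s)_+$. The optimal value and its first upper bound in [4] are
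$$J^*_\alpha=\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma}\inf_s g,\qquad G_\alpha=\inf_{\pi\in\Pi}\inf_s\sup_{\gamma\in\Gamma}g .$$
The inner infimum in $J^*_\alpha$ is read as $+\infty$ unless $EZ<\infty$ for every $s$. The value iteration of [4] starts from $V_N(x,s)=(x^TQ_fx-s)_+$ and sets
$$V_t(x,s)=\inf_u\sup_{\nu\in\mathcal P}\int V_{t+1}\big(Ax+Bu+\Sigma^{1/2}\xi,\ s-c(x,u)\big)\,\nu(d\xi).$$
It yields the value $D_\alpha=\inf_s\{s+V_0(x,s)/\alpha\}$.

### D. A Reformulation

Let $P_t$ and $K_t$ be the LQR Riccati matrices and gains. Measure the departure from LQR by $d_t=(R+B^TP_{t+1}B)^{1/2}(U_t+K_tX_t)$, and write $|d|^2=\sum_t|d_t|^2$. Completing squares gives
$$Z=x^TP_0x+|d|^2+\sum_t W_t^TP_{t+1}\big(W_t+2AX_t+2BU_t\big).\tag{1}$$
Define
$$\mu=x^TP_0x+\sum_t\operatorname{tr}(\Sigma P_{t+1}),\qquad \Lambda(s,\pi,\gamma)=E\big[|d|^2+(s-Z)_+\big].$$

We repeatedly use the following *completion* of a measure. Suppose that a finite measure $\lambda$ satisfies $\int(1,\xi)(1,\xi)^Td\lambda<I$. The deficit is then the moment matrix of a multiple of a Gaussian law. Adding that multiple to $\lambda$ gives a law $\nu\in\mathcal P$ with covariance $I$ and $\nu\ge\lambda$.

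**Lemma 1 (Equivalent games).** *With $s$ ranging over $[0,\mu/\alpha]$,*
$$\begin{aligned}
\alpha J^*_\alpha&=\mu+\sup_{\Gamma}\,\inf_s\,\inf_{\mathcal H}\ (\Lambda-\beta s),\\
\alpha G_\alpha&=\mu+\inf_s\,\inf_{\mathcal H}\,\sup_{\Gamma}\ (\Lambda-\beta s),\\
\alpha D_\alpha&=\mu+\inf_s\,\inf_{\mathcal H}\,\sup_{\mathcal M}\ (\Lambda-\beta s).
\end{aligned}\tag{2}$$
*Moreover, $\mu\le J^*_\alpha\le G_\alpha\le D_\alpha\le\mu/\alpha$.*

*Proof.* Let $J',G',D'$ be obtained by applying the three sequences of operations in (2) to $g$. They lie in $[\mu,\mu/\alpha]$, because $g\ge EZ$ and because $d=0$, $s=0$ gives $g\le\mu/\alpha$. They are in increasing order. Restricting $s$ is harmless, since $Z\ge0$ and $g\ge s$.

By (1), $\alpha g\le\mu+\Lambda-\beta s$, with equality if all conditional covariances equal $I$. Given $\gamma$, multiply each conditional law by $1-\eta$ and complete it. This preserves independence and gives a law $\gamma'\ge(1-\eta)^N\gamma$. Hence $\Lambda(s,\pi,\gamma')\ge(1-\eta)^N\Lambda(s,\pi,\gamma)$. Letting $\eta\to0$ proves (2) for $J',G',D'$.

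Next, by induction, $V_t$ is convex, nonincreasing in $s$, and satisfies $0\le V_t\le C(1+|x|^2+|s|)$. The integrals in its definition are convex in $(x,s,u)$ and locally bounded uniformly in $\nu$. They are therefore equicontinuous. Both players thus have $\eta$-optimal selectors that are constant on the cells of a countable Borel partition. Backward induction gives $V_0=\inf_{\mathcal H}\sup_{\mathcal M}E(Z-s)_+$, so $D_\alpha=D'$.

Randomization does not help, since $(Z-s)_+$ is convex in the inputs. Thus $J^*_\alpha\ge J'$ and $G_\alpha\ge G'$. For the reverse inequalities, take policies $\pi^1,\pi^2,\ldots\in\mathcal H$, a Borel bijection $\iota:\mathbb R^{n+1}\to[0,\eta)$, and a Borel surjection $j:[0,\eta)\to\mathbb N$. Follow $\pi^{j(S_0\bmod\eta)}$, but lengthen each input by at most $\sqrt\eta$ in the $R$-norm so that
$$S_{t+1}\equiv\iota(X_t,S_t)\pmod\eta .$$
Then $(X_t,S_t)$ recursively determines the entire past, so this policy belongs to $\Pi$. The modification changes $\sqrt Z$ by at most $C\sqrt\eta$ on every path, where $C$ depends only on the system.

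A list that repeats one policy gives $G_\alpha\le G'$. For $J^*_\alpha$, list a countable family of bounded continuous deviations $d$ that is dense, for every $\gamma$, among the causal deviations in $L^2(\gamma)$. The inner infimum over $s$ can select any member of the list, using a threshold within $\eta$ of any desired one. Letting $\eta\to0$ gives $J^*_\alpha\le J'$. ∎

**Remark 1 (Order of play).** In $J^*_\alpha$, the threshold is chosen after $\gamma$ and is visible to the policy. This is why $J^*_\alpha$ is a max–min value. The usual min–max value $\inf_{\mathcal H}\sup_\Gamma\mathrm{CVaR}_\alpha(Z)$ lies between $J^*_\alpha$ and $G_\alpha$, so Theorem 1 covers it too.

## III. Hardness of the CVaR-LQ Problem

**Theorem 1 (Hardness at every level).** *There is a constant $c_0$ such that, for each fixed rational $\alpha\in(0,1)$, it is NP-hard to output a number in*
$$\big[(1-n^{-c_0})J^*_\alpha,\ (1+n^{-c_0})G_\alpha\big].$$
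*This holds with $m=1$ and $N\le n$.*

We use three supporting lemmas. The first lets us work with *terminal instances*,
$$Z=\Big|\phi+eu+\sum_{t<N}\Sigma_t^{1/2}\xi_t\Big|_F^2,\qquad |z|_F^2=z^TFz.\tag{3}$$
The data are rational, $F>0$, $\Sigma_t\ge0$, and $u=U_{N-1}$ is scalar. In the $F$-inner product, $e$ is either zero or a unit vector orthogonal to $\phi$ and to the ranges of $\Sigma_0,\dots,\Sigma_{N-2}$. We define the three values by (2), with $d=|e|_Fu$ and $\mu=|\phi|_F^2+\sum_t\operatorname{tr}(F\Sigma_t)$. As in Lemma 1, they equal $J',G',D'$.

**Lemma 2 (Realization).** *From a terminal instance and an integer $p$, one can build an instance of Section II whose three values differ from the given ones by at most $2^{-p}$. It has $n=(N+1)\dim\phi$, and the construction takes time polynomial in $p$ and the input size.*

*Proof.* Divide the state into blocks $0,\dots,N$. Let $A$ move block $j+1$ to block $j$ and set block $N$ to zero. Put $\phi$ in block $N$ of $x$, and put $\Sigma_t$ in diagonal block $N-1-t$ of $\Sigma$. Put $e$ and $F$ in block $0$ of $B$ and $Q_f$. With all other entries zero, including $Q$ and $R$, the cost is (3). The unused noise coordinates do not affect the values, since the controller can ignore them and the adversary can set them to zero.

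Now add $\eta I$ to $Q,Q_f,R,\Sigma$. For a fixed policy in $\mathcal H$, the quantity $\sqrt Z$ falls by at most $C\sqrt\eta|\xi|$ and rises by at most $C\sqrt\eta(1+|\xi|+|U|)$. Here $\log C$ is polynomial in the input size. Near-optimal policies have $EZ\le g\le\mu/\alpha+1$. For (3), they can also be chosen with $E|U|^2\le EZ$. Hence an $\eta$ with polynomially many bits suffices. ∎

Take a graph with $p$ vertices and clique number $\omega$, where $p$ is large in terms of $\alpha$. Set
$$b=p^{-3},\qquad v=pb^2,\qquad M=p^6,\qquad L=p^{11}.$$
The first $p$ disturbances are $\Xi_1,\dots,\Xi_p\in\mathbb R^p$. The covariance bound of $\Xi_i$ is diagonal. Its entries are $b^2$ at $i$, $p$ at the neighbors of $i$, and $0$ elsewhere. Let $Y_i$ be coordinate $i$ of $\Xi_i$, and put $Y=\sum Y_i$ and $\Xi=\sum\Xi_i$.

After these disturbances, the controller chooses $u$. The last disturbance $(h,w)\in\mathbb R\times\mathbb R^p$ has covariance at most $p^2I$. The cost is
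$$Z=(u+h)^2+\Big(M-\frac{h-\beta Y}{M}\Big)^2+L^2|\Xi-w|^2.\tag{4}$$
This is a terminal instance, and its $\mu$ is polynomial in $p$. Define
$$T=\beta(1-Y),\qquad s_*=M^2+2\beta-1,\qquad \Lambda_0=\beta^2\big(1+v-\tfrac12v^2\big)-\beta s_* .$$

The idea is that the adversary spends its variance on rare jumps. It gains when many different jumps lead to the same value of $\Xi$, because one atom of $w$ then matches them all. Such jumps must come from a clique.

**Lemma 3 (A large clique).** *If $\omega\ge p^{0.95}$, then $\alpha J^*_\alpha\ge\mu+\Lambda_0+c_1p^{-0.1}v^2$, where $c_1>0$ depends only on $\alpha$.*

*Proof.* Let $C$ be a maximum clique, and put $\delta=\alpha/4$. Set $a_i=1-\delta$ for $i\in C$ and $a_i=1$ otherwise. Let $I_i$ be independent Bernoulli variables with means $q_i=b^2/a_i^2$. We say that $i$ *jumps* if $I_i=1$.

Take $Y_i=a_i(I_i-q_i)$. Let $\Xi_i=Y_i\mathbf 1_C$ for $i\in C$, and $\Xi_i=Y_i\mathbf 1_{\{i\}}$ otherwise. The covariance bounds hold because $\operatorname{var}(Y_i)(b^{-2}+1)\le(1-b^2)(1+b^2)\le1$.

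Let $\mathcal A_0$ be the event of no jump. Let $\mathcal A_1$ be the event that exactly one index jumps and it lies in $C$. On each $\mathcal A_j$, the sum $\Xi$ has a single value $w_j$. Put $f_1=\beta\delta$, and choose $f_0$ so that
$$f_0\Pr(\mathcal A_0)+f_1\Pr(\mathcal A_1)=\beta .$$
Then $f_0=\beta+O(v)$, so $f_0+f_1\le1-\alpha/2$. Give $(h,w)$ mass $f_j$ at $(1-f_j,w_j)$ for $j=0,1$. Place the remaining mass at the point that makes the mean zero. The second moment is $O(p)$, so this law is admissible.

Let $\mathcal E$ be the event that $\mathcal A_j$ and atom $j$ both occur, for $j=0$ or $j=1$. Then $\Pr(\mathcal E)=\beta$. Its conditional probability $f$, given the first $p$ disturbances, is $f_j$ on $\mathcal A_j$ and zero elsewhere. On $\mathcal E$ we have $h=1-f$ and $w=\Xi$. Also,
$$u^2-f(u+1-f)^2=(1-f)(u-f)^2+f^2-f .$$
Since $(s-Z)_+\ge(s-Z)1_{\mathcal E}$, every policy and every $s$ satisfy
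$$\Lambda-\beta s\ge E[u^2-Z1_{\mathcal E}]\ge ET^2-E(T-f)^2-\beta s_*-O(M^{-2}).$$

We have $ET^2=\beta^2(1+v)-O(v^2/p)$. After exactly one jump, $T-f=O(v)$. After two or more, $T-f=\beta(1-\sum a_iI_i)+O(v)$. Since $E(T-f)=0$, it follows that $T-f=O(v^2)$ on $\mathcal A_0$. Consequently,
$$E(T-f)^2=\beta^2b^4\sum_{i<j}\Big(\frac{a_i+a_j-1}{a_ia_j}\Big)^2+O(v^3).$$
A summand equals $1$ unless $i,j\in C$, in which case it is at most $1-\delta^2$. Therefore
$$\Lambda-\beta s\ge\Lambda_0+\beta^2\delta^2\tbinom\omega2b^4-O(v^2/p),$$
and (2) gives the claim. ∎

**Lemma 4 (No large clique).** *If $\omega\le p^{0.05}$, then $\alpha G_\alpha\le\mu+\Lambda_0+O(p^{-0.15}v^2)$.*

*Proof.* Put $\zeta=p^{-0.15}$, $k=v/\zeta^2$, $\rho=p^{-5}$, and $\sigma=\sum Y_i^2$. Use the threshold $s_*$ and the policy
$$u=\beta(1-Y-k\sigma)_+ .$$
Fix any $\gamma\in\Gamma$. Since $(u+h)^2-2h\ge2u-1$, equation (4) gives $s_*-Z\le2(T-u)-L^2|\Xi-w|^2$. We also have $T-u\le\min(\beta k\sigma,T)$. Hence
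$$(s_*-Z)_+\le2\beta k\sigma\,1\{|\Xi-w|\le\rho\}+T^2/(L\rho)^2.\tag{5}$$
The last term has expectation $O(p^{-12})$.

*Step 1: the first term in (5).* By independence, we may fix $w$. Put $\theta=\sqrt{\omega/p}$, and note that $2\rho\le b\sqrt\theta$. Call a vector $z$ *far for $i$* if it is supported on $i$ and its neighbors and $|z_i|>2b\sqrt\theta$. For such $z$, Cantelli's inequality gives
$$\Pr(|Y_i-z_i|>2\rho)\ge\theta/(1+\theta)\ge\theta/2 .$$

Choose a far vector $z^i$ for each $i$. In every outcome, the indices that satisfy both
$$|\Xi-\Xi_i+z^i-w|\le\rho\quad\text{and}\quad|Y_i-z^i_i|>2\rho\tag{6}$$
form a clique. Indeed, for two such indices, the vectors $z^i-\Xi_i$ and $z^j-\Xi_j$ are within $2\rho$ of each other. Coordinate $i$ of the first exceeds $2\rho$ in magnitude. Coordinate $i$ of the second vanishes unless $i$ and $j$ are adjacent.

The two events in (6) are independent. Taking expectations, and then suprema over the $z^i$, gives
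$$\sum_i\ \sup_{z\text{ far for }i}\Pr(|\Xi-\Xi_i+z-w|\le\rho)\le2\omega/\theta .$$
Now condition on $\Xi_i$, and separate its far values from the others:
$$E\big[\sigma\,1\{|\Xi-w|\le\rho\}\big]\le2b^2\omega/\theta+4pb^2\theta=6v\theta .$$
Since $kv\theta\le p^{-0.175}v^2$, we obtain $E(s_*-Z)_+=O(\zeta v^2)$.

*Step 2: the control effort.* Let $\Delta=(1-Y)^2-(1-Y-k\sigma)_+^2$. Then $Eu^2=\beta^2(1+E\sigma-E\Delta)$ and $E\sigma\le v$. Moreover,
$$\Delta\ge|1-Y|\min(|1-Y|,k\sigma),\qquad \Delta=(1-Y)^2\ \text{ if }Y\ge1 .$$
We claim that
$$E\sigma-E\Delta\le v-\tfrac12v^2+O(\zeta v^2).\tag{7}$$
We may assume that $E\Delta<v^2/2$ and $E\sigma>v-v^2/2$.

Call $Y_i$ *small* if $|Y_i|\le p^{-2}$, and *unit* if $|Y_i-1|\le\zeta$. By Chebyshev's inequality, all $Y_i$ are small with probability at least $1-1/p$.

Suppose that some $Y_i$ is not unit and all the others are small. Then $|1-Y|\ge|1-Y_i|/2\ge\zeta/2$, and
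$$\sigma\le1+Y_i^2\le20(1-Y)^2/\zeta^2 .$$
Since $k\le\zeta/10$, this gives $\Delta\ge k\zeta\sigma/2$. By independence,
$$\frac{v^2}2>E\Delta\ge\frac{k\zeta}4\sum_iE[Y_i^2;\ Y_i\text{ not unit}].$$
The last sum is therefore at most $2\zeta v$.

It follows that the probabilities $q_i=\Pr(Y_i\text{ is unit})$ satisfy $\sum q_i\ge v(1-O(\zeta))$. They also satisfy $q_i\le2b^2$. The probability that exactly two variables are unit and the rest are small is thus at least
$$(1-1/p)\sum_{i<j}q_iq_j\ge\tfrac12v^2(1-O(\zeta)).$$
On that event, $\Delta\ge(1-3\zeta)^2$. This proves (7).

The two steps give $\Lambda-\beta s_*\le\Lambda_0+O(\zeta v^2)$, uniformly in $\gamma$. ∎

*Proof of Theorem 1.* For every $\delta>0$, it is NP-hard to approximate the clique number within a factor $p^{1-\delta}$ [12]. In particular, it is NP-hard to distinguish $\omega\ge p^{0.95}$ from $\omega\le p^{0.05}$.

By Lemmas 3 and 4, the lower bound on $J^*_\alpha$ in the first case exceeds the upper bound on $G_\alpha$ in the second by at least $p^{-11}$. The offset $\mu+\Lambda_0$ is explicit, and both values are at most $\mu/\alpha=p^{O(1)}$. Lemma 2 transfers this gap to an instance with $n=(p+2)^2$ and $N=p+1$. ∎

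## IV. Hardness of the Value Iteration

The proof above relies on independence, which value iteration relaxes. The relaxed problem is hard for a different reason.

**Theorem 2 (Hardness of $D_\alpha$).** *There is a constant $c_0$ such that, for each fixed rational $\alpha\in(0,1)$, it is NP-hard to compute $D_\alpha$ with relative error $n^{-c_0}$. This holds with $B=0$ and $N\le n$.*

*Proof.* Take a large graph with $p$ vertices, and let $\bar A$ be the adjacency matrix of its complement. Set $\delta=p^{-4}$ and $\eta=p^{-14}$. The matrix
$$(\tfrac1{12}-\delta)I+(\tfrac23+\delta)\mathbf 1\mathbf 1^T-p^{-2}\bar A$$
is positive definite, so it is the Gram matrix of a basis $c_1,\dots,c_p$ of $\mathbb R^p$. The vectors $a_i=(\frac12,c_i)$ have unit length.

The first disturbance produces $\Phi_0=(z,y)\in\mathbb R\times\mathbb R^p$. Its mean is $(\beta/2+2\alpha,0)$, and its covariance is at most $\operatorname{diag}(\frac94\alpha\beta,\eta^{-2}I)$. Thereafter $\Phi_i=\Phi_{i-1}+Y_ia_i$, where the scalar $Y_i$ has conditional mean zero and conditional variance at most $\eta$. The cost is $Z=|\Phi_p|^2$. In the basis $(c_i)$, this is a rational terminal instance with $\mu=p^{O(1)}$.

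*Step 1: a formula for the clique number.* Define
$$q_i(y)=\frac{(1+c_i^Ty)^2}{3+|y|^2},\qquad H=\sup_y\sum_i(q_i(y)-1)_+ .$$
For a nonempty vertex set $C$, the sum $\sum_{i\in C}q_i(y)$ is a Rayleigh quotient at $(\sqrt3,y)$. Its supremum is the largest eigenvalue of the Gram matrix of the vectors $(1/\sqrt3,c_i)$, $i\in C$. That matrix is
$$(\tfrac1{12}-\delta)I+\big[(1+\delta)\mathbf 1\mathbf 1^T-p^{-2}\bar A_C\big].$$
If $C$ is a clique, the bracket has largest eigenvalue $(1+\delta)|C|$. Otherwise, its Frobenius norm is at most $(1+\delta)|C|-p^{-2}/|C|\le|C|$. Subtracting $|C|$ and maximizing over $C$ gives
$$H=\tfrac1{12}+(\omega-1)\delta .\tag{8}$$
The supremum is attained at $y^*=\frac3\omega\sum_{i\in C}c_i$ for a maximum clique $C$, and $|y^*|\le3$.

*Step 2: an expansion.* Let $\varphi(\Phi)=(1-|\Phi|^2)_+$. Off the unit sphere,
$$\varphi(\Phi+Ya_i)-\varphi(\Phi)-Ya_i^T\nabla\varphi(\Phi)=Y^2\chi_i(\Phi,1/Y),$$
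with the right side read as zero when $Y=0$. With $r=1-|\Phi|^2$ and $b=a_i^T\Phi$,
$$\chi_i(\Phi,\lambda)=\begin{cases}\max(-1,\ 2b\lambda-r\lambda^2),&r>0,\\ (r\lambda^2-2b\lambda-1)_+,&r<0.\end{cases}$$
At distance at least $1/4$ from the sphere, the nonconstant branch is active only if $|\lambda|=O(1/(1+|\Phi|))$. In that region, $\chi_i$ and its Lipschitz constant in $\Phi$ are bounded uniformly in $\lambda$.

Let $\mathcal K$ be the union of the point $(\frac12,0)$ and the hyperplane $z=2$. The maximum of $\chi_i$ over $\lambda$ is $1/12$ at that point, and it is $(q_i(y)-1)_+$ at $(2,y)$. Let $\Phi^\circ$ be a nearest point of $\mathcal K$ to $\Phi_0$, and put $\Delta=E|\Phi_0-\Phi^\circ|^2$. We claim that
$$E\varphi(\Phi_p)=E\varphi(\Phi_0)+\sum_iE\big[Y_i^2\chi_i(\Phi^\circ,1/Y_i)\big]+O\big(p\sqrt\eta\,(\Delta+p\eta)\big).\tag{9}$$

To see this, condition on the past, and compare the mean increment of $\varphi$ at step $i$ with the corresponding summand. If $|\Phi_{i-1}-\Phi^\circ|\le1/4$, they differ by $O(\eta|\Phi_{i-1}-\Phi^\circ|)$. Otherwise, both are $O(\sqrt\eta)$, because $\varphi$ is 2-Lipschitz. Since $E|\Phi_{i-1}-\Phi^\circ|^2\le\Delta+p\eta$, the Cauchy–Schwarz and Chebyshev inequalities give (9).

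*Step 3: an upper bound.* We have
$$\tfrac13(z-2)^2-\varphi(z,y)=\min\big\{\tfrac13(z-2)^2,\ \tfrac13(2z-1)^2+|y|^2\big\}.\tag{10}$$
The right side lies between $1/3$ and $4/3$ times the squared distance to $\mathcal K$. The moment constraints therefore give $E\varphi(\Phi_0)\le\frac34\beta-\Delta/3$. The mean constraint also gives $\Pr(\Phi^\circ=(\frac12,0))=\beta+O(\sqrt\Delta)$.

Substitute these bounds into (9). The term $-\Delta/3$ absorbs the errors that involve $\Delta$, so
$$E(1-Z)_+\le\Lambda_1+O(p^2\eta^{3/2}),\qquad \Lambda_1=\tfrac34\beta+\eta\big(\tfrac{\beta p}{12}+\alpha H\big).$$

*Step 4: a lower bound for every threshold.* Let $\beta_\pm=\beta\pm Kp\eta$, where $K$ is a large constant. Give $z$ the two-point law with the prescribed mean, the maximal variance, and mass $\beta_\pm$ at the lower atom. Its atoms are within $O(p\eta)$ of $1/2$ and $2$. Attach $y=0$ to the lower atom and $y=y^*$ to the upper one. Then $\Delta=O(p^2\eta^2)$, and (10) gives $E\varphi(\Phi_0)=\frac34\beta-O(\Delta)$.

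At step $i$, take a maximizer $\lambda=O(1)$ of $\chi_i(\Phi^\circ,\cdot)$. Give $Y_i$ the centered law on $\{1/\lambda,-\eta\lambda\}$, or put $Y_i=0$ if $\lambda=0$. Its variance is at most $\eta$, and its conditional contribution to (9) is $\eta\chi_i(\Phi^\circ,\lambda)-O(\eta^2)$.

This law of $\Phi_0$ is not yet admissible. However, in the normalized coordinates $\xi_0$, its moment matrix has diagonal blocks $I_2$ and $O(\eta^2)$. The matrix is thus at most $(1+O(\eta^2))I$. Scaling and completion make the law admissible, with a change of $O(\eta^2)$ in total variation.

Both resulting laws have $E(1-Z)_+\ge\Lambda_1-O(p^2\eta^{3/2})$. For large $K$, Chebyshev's inequality gives $\Pr(Z\le1)\ge\beta$ under the plus law and $\Pr(Z\le1)\le\beta$ under the minus law. Use the first when $s\ge1$ and the second when $s<1$. Convexity in $s$ then gives $E(s-Z)_+-\beta s\ge E(1-Z)_+-\beta$.

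By (2) and Steps 3 and 4,
$$\alpha D_\alpha=\mu-\beta+\Lambda_1+O(\eta p^{-5}).$$
By (8), consecutive values of $\omega$ change $\Lambda_1$ by $\alpha\eta p^{-4}$. Inverse-polynomial relative accuracy therefore determines $\omega$. Lemma 2 completes the proof. ∎

**Remark 2 (Relation to sparse principal components).** The quantity $H$ is the penalized sparse principal-component objective of [13]. Its link with cliques follows the idea in [14]. Steps 2–4 show that it arises in the value iteration at every risk level.

## V. Approximation Schemes

**Theorem 3 (Scheme for $D_\alpha$).** *Fix $\alpha\in(0,1)$. For $\epsilon\in(0,\frac12)$, one can compute $D_\alpha$ with relative error $\epsilon$ in*
$$\operatorname{poly}(n,m,N)+(N/\epsilon)^{O(\epsilon^{-4})}$$
*operations. The algorithm also returns a policy whose CVaR is at most $(1+\epsilon)D_\alpha$ under every law in $\mathcal M$. This policy is LQR plus a correction whose internal state has $O(\epsilon^{-4})$ coordinates.*

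**Theorem 4 (Scheme for $J^*_\alpha$).** *For each fixed $\alpha\in(0,1)$ and $\epsilon>0$, there is an algorithm that computes $J^*_\alpha$ with relative error $\epsilon$ in $\operatorname{poly}(n,m,N)$ operations.*

Both theorems rest on one reduction. Scale the cost so that $\mu=1$. By Lemma 1, an additive error $O(\epsilon)$ in (2) suffices.

Stack the weighted states and inputs to write
$$Z=\Big|\phi+\sum_t(H_td_t+F_t\xi_t)\Big|^2 .$$
Comparison with (1) shows that $[H_0\cdots H_{N-1}]$ has orthonormal columns. It also shows that $H_t^T\phi=0$, that $H_t^TF_j=0$ for $j<t$, and that $|\phi|^2+\sum\|F_t\|_F^2=1$. Hence the summands are orthogonal in $L^2$, and
$$Z=|\phi|^2+|d|^2+\sum_t|F_t\xi_t|^2+2\sum_t\Phi_t^TF_t\xi_t,$$
where $\Phi_t=\phi+\sum_{j\le t}H_jd_j+\sum_{j<t}F_j\xi_j$.

Let $r=\lceil\epsilon^{-2}\rceil$, and make three choices.

1. Let $\Theta_t$ project onto the span of the $r$ leading right singular vectors of $F_t$. If $n\le r$, take $\Theta_t=I$.
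2. Greedily divide time into at most $2r+1$ intervals $\mathcal I$. Each is a singleton or satisfies $\sum_{t\in\mathcal I}\|F_t\|_F^2\le1/r$.
3. For each $\mathcal I$, take the $r$ leading eigenvectors of $\sum_{t\in\mathcal I}F_tF_t^T$, or all of them if there are fewer. Let $\Theta$ project onto their joint span, whose dimension is $\ell=O(r^2)$.

Put $Y_{\mathcal I}=\sum_{t\in\mathcal I}\Theta F_t\Theta_t\xi_t$, and define
$$\hat Z=|\phi|^2+|d|^2+\sum_t|F_t\xi_t|^2+2\sum_{\mathcal I}\Phi_{\min\mathcal I}^TY_{\mathcal I}.\tag{11}$$

**Lemma 5 (Reduction).** *For every policy with $E|d|^2<\infty$ and every law in $\mathcal M$,*
$$E(Z-\hat Z)^2\le36(1+E|d|^2)/r .$$

*Proof.* For $t\in\mathcal I$, the coefficient of $2\xi_t$ in $Z-\hat Z$ is
$$(I-\Theta_t)F_t^T\Phi_t+\Theta_tF_t^T(\Phi_t-\Phi_{\min\mathcal I})+\Theta_tF_t^T(I-\Theta)\Phi_{\min\mathcal I}.$$
These three terms are predictable. For each of them, the expected squared norms sum over $t$ to at most $(1+E|d|^2)/r$. For the first and third, use that eigenvalue $r+1$ of a positive semidefinite matrix is at most its trace divided by $r$. For the second, use the bound on each interval and the orthogonality of the increments of $\Phi_t$. The result follows because martingale differences are orthogonal. ∎

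We may therefore replace $(s-Z)_+$ in $\Lambda$ by $(s-\hat Z)_+$. Since $Z\ge0$, we may equally use the *clipped* payoff $\min\{s,(s-\hat Z)_+\}$. In every version, the objective is at least $E|d|^2$, and it is $O(1)$ at $d=0$. Only policies with $E|d|^2=O(1)$ matter, so the values change by $O(\epsilon)$.

We may also assume that $\xi_t=\Theta_t\xi_t$. The controller can ignore the other components, and then they only increase $\hat Z$, which lowers the payoff. Finally, $d_t$ may be restricted to the range of $H_t^T\Theta$. Its orthogonal component only increases $|d|^2$, and the total payoff is nondecreasing in $|d|^2$.

*Proof of Theorem 3.* Use the clipped payoff. The reduced game has a state of dimension $O(r^2)$. It records the current value of $\Theta\Phi$, its value at the start of the current interval, and the unspent part of $s$ in (11).

Let $\kappa$ denote a sufficiently large fixed polynomial in $N$ and $r$, and take $L\ge\kappa$. Round the state, the noise, and $d_t$ to a grid of mesh $L^{-3}$, rounding $d_t$ toward zero. Stop with zero further payoff if any of them has norm above $L$.

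The vector updates are additive and the budget update is quadratic, with coefficients of norm $O(1)$. As long as the exact variables have norm at most $L/2$, the rounded state stays within $\kappa/L$ of the exact one. If $E|d|^2=O(1)$, Markov's inequality shows that this condition fails with probability at most $\kappa/L$.

The terminal payoff is bounded and Lipschitz. Rounding does not increase $|d|^2$, and it leaves grid inputs unchanged. Thus the values of the two games differ by $O(\kappa/L)$. A policy for the rounded game transfers with the same error if we put $d=0$ after stopping.

It remains to perform one Bellman step. For a given state and input, let $v_j\ge0$ be the continuation value at noise grid point $z_j$. Solve
$$\max_{p_j\ge0}\ \sum_jp_jv_j\quad\text{subject to}\quad\sum_jp_j(1,z_j)(1,z_j)^T\le I .\tag{12}$$
By completion, the adversary can approach this value. Conversely, rounding a law in $\mathcal P$ gives a moment matrix at most $(1+h)^2I$, where $h=\sqrt r\,L^{-3}$. Hence (12) is correct within a factor $(1+h)^2$.

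This semidefinite program has bounded variables and an explicit strictly feasible point with equal weights. It can be solved to relative accuracy $h$ in time polynomial in $L$ and the grid size. The errors accumulate to a factor $(1+O(h))^N$, both for the computed value and for its greedy policy.

Take $L=\kappa/\epsilon$, and search over $s$ with spacing $\epsilon$. The DP takes $(N/\epsilon)^{O(r^2)}$ operations. The policy guarantee follows from $\alpha g\le\mu+\Lambda-\beta s$. ∎

For $J^*_\alpha$, the adversary chooses all $N$ laws in advance, so the Bellman recursion does not apply to it. We first reduce the number of decision stages.

*Proof of Theorem 4. Step 1: boundedly many stages.* Make each time $\min\mathcal I$ a stage of its own. Greedily divide the rest of $\mathcal I$ into stages $\mathcal J$, each a singleton or satisfying $\sum_{t\in\mathcal J}\|\Theta H_t\|_F^2\le r^{-2}$. Since $\sum_t\|\Theta H_t\|_F^2\le\ell$, the number of stages is bounded in terms of $r$.

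Fix $\gamma$ and $s$. We claim that choosing all inputs of a stage at its start costs only $O(1/r)$. Put $Y^t=\sum_{\min\mathcal I\ge t}Y_{\mathcal I}$, which has conditional mean zero at time $t$. The unclipped objective equals
$$\max_{0\le\psi\le1}\Big\{\sum_tE\big[\psi\,(|d_t|^2+2d_t^TH_t^TY^t)\big]+E\big[(1-\psi)(s-\hat Z|_{d=0})\big]\Big\}.$$
The expression in braces is convex in $d$. It is affine and weak-* continuous in the random variable $\psi$, whose domain is weak-* compact. Fan's minimax theorem [15] therefore exchanges the infimum over $d$ and the maximum over $\psi$, with or without the restriction on $d$.

For fixed $\psi$, the minimization is a least-squares problem in $L^2(\psi\,d\gamma)$. On $\mathcal I\setminus\{\min\mathcal I\}$, the vector $Y^t$ does not depend on $t$. Its conditional means $M_t$ given $\xi_0,\dots,\xi_{t-1}$, taken under $\psi\,d\gamma$, form a martingale of squared norm at most $1$. By Pythagoras, the restriction costs
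$$\sum_{t\in\mathcal J}\|H_t^T(M_t-M_{\min\mathcal J})\|^2\le r^{-2}\|M_{\max\mathcal J}-M_{\min\mathcal J}\|^2$$
on stage $\mathcal J$, with norms in $L^2(\psi\,d\gamma)$. These losses sum to at most $r^{-2}$ per interval. This proves the claim.

*Step 2: a finite table.* Return to the clipped payoff. At stage $\mathcal J$, the controller pays $|a|^2$ to move $\Theta\Phi$ by $C_{\mathcal J}^{1/2}a$, where
$$C_{\mathcal J}=\sum_{t\in\mathcal J}\Theta H_tH_t^T\Theta\le I .$$
We may require $|a|^2\le1/\alpha$, since the terminal payoff is at most $1/\alpha$. The noise acts only through the independent vectors
$$\zeta_{\mathcal J}=\sum_{t\in\mathcal J}\zeta_t,\qquad\zeta_t=(\Theta F_t\xi_t,\ |F_t\xi_t|^2)\in\mathbb R^{\ell+1},$$
and $E|\zeta_{\mathcal J}|\le2$.

Consider the optimal value of $\Lambda-\beta s$ in this staged problem, minimized also over $s$. It is a function of the stage pattern, $|\phi|^2$, $\Theta\phi$, the matrices $C_{\mathcal J}$, and the laws of the $\zeta_{\mathcal J}$. With the weak topology on laws, these data lie in a compact set that depends only on $r$. The function is continuous by backward induction, since the actions are compact and the payoff is bounded and continuous.

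Characteristic functions at rational frequencies are continuous in the law and separate laws. By compactness, there are a finite frequency set $\Omega$ and a tolerance $\eta>0$ with the following property. The finite-dimensional data and the characteristic functions on $\Omega$, known within $\eta$, determine the value within $\epsilon$. The value can thus be read from a finite table. The table, $\Omega$, and $\eta$ depend only on $\alpha$ and $\epsilon$, as do all constants in the next step.

*Step 3: enumerating the adversary.* At each time, we approximate the set
$$\big\{(Ee^{i\theta^T\zeta_t})_{\theta\in\Omega}:\ \nu_t\in\mathcal P\big\}.$$
The noise has dimension at most $r$. By Carathéodory's theorem, a law with $O(1)$ atoms reproduces the mean, the covariance, and these characteristic values.

Move its atoms of norm above $L$ to zero, and round its atoms and weights to multiples of $L^{-3}$. The mean is then $O(1/L)$, and the second moment is at most $(1+O(1/L))I$. Center the law, and shrink it as little as needed to lie in $\mathcal P$. The characteristic values change by $O(1/L)$. There are polynomially many rounded laws, and each produces an admissible law. Taking $L$ to be a large integer multiple of $N$ makes the error any desired constant fraction of $\eta/N$.

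Within a stage, characteristic functions multiply. Form all products one time step after another. After each multiplication, round toward zero on a grid whose mesh is a small multiple of $\eta/N$, and discard duplicates. Each list has $N^{O(1)}$ entries. The final list is within Hausdorff distance $\eta$ of the attainable set for that stage.

Finally, maximize the table over one list entry per stage. There are polynomially many combinations. By (2), the result gives $J^*_\alpha$ within $O(\epsilon)$. ∎

**Remark 3 (Relation to other schemes).** Truncating small singular values to obtain an approximation scheme goes back at least to [16]. Enumerating products of finitely many exponential moments was used for stochastic combinatorial problems in [17]. Lemma 5 and the reduction of stages adapt these ideas to feedback control with an unknown, possibly heavy-tailed, law.

## VI. Concluding Remarks

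At every rational risk level in $(0,1)$, the optimal value in [4] and its value-iteration bound have polynomial-time approximation schemes in the arithmetic model. Neither has a fully polynomial scheme in the Turing model unless P = NP. A scalable bound can therefore be made accurate to any fixed tolerance, but it cannot be exact in general.

The schemes have large exponents and are not proposed as practical algorithms. The hard instances are ill-conditioned and have small relative gaps, so simpler methods may be accurate on well-conditioned systems. For the intermediate value $G_\alpha$ and the min–max value of Remark 1, we proved hardness but did not obtain an approximation scheme.
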